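# Tight Conditional Lower Bounds for Planar 2-Hub Location with Block Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maier, Ullmert and Hamacher solve the planar 2-hub location problem by enumerating a finite dominating set. For $M$ demand points, $E$ positive flows, a block norm with $R$ extreme points and feasible regions with $J$ edges, their method can be implemented in time $(M^2R^2+J)^2(M+E)$, up to subpolynomial factors, if the data are polynomially bounded integers. We prove that, under the Strong Exponential Time Hypothesis, no exact algorithm improves this bound by a polynomial factor on instances with $E\le M$. This holds for every fixed rational discount factor in $(0,1)$ and every polynomial relation between $M$, $R$ and $J$. In terms of the input size $M+E+R+J$, the optimal exponent under this hypothesis is therefore 9 in general, and 5 for every fixed rational block norm, including the rectilinear norm. For dense flows we also give a reduction from 6-clique to instances with linearly many demand points.

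**Keywords:** Planar Hub Location, Finite Dominating Set, Block Norms, Fine-Grained Complexity, Parametric Minimum Cut

## 1 Introduction

In hub location, the traffic between demand points is routed through transfer facilities, and transport between two such hubs is discounted. In the planar 2-hub problem, two hubs have to be placed in $\mathbb R^2$ and every demand point has to be allocated to one of them. Either decision is easy once the other has been made. A fixed allocation leaves a convex location problem, and fixed hubs leave a minimum cut problem.

For block norms, Maier, Ullmert and Hamacher [MUH18] found a finite dominating set (FDS) of hub pairs that does not depend on the allocation. Solving one linear program per pair, they obtain the running time

$$O\big((M^4R^4+M^2R^3J+J^2R)\cdot poly(LP)\big).$$

They name smaller dominating sets as a goal for further work. Indeed, such exponents might seem to be an artifact of enumeration in a problem with only two facilities.

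In this paper we show that they are inherent. Let $E$ be the number of positive flows and $N=M+E+R+J$, and suppose that the data are polynomially bounded integers. A closer count of the FDS and a fast minimum cut algorithm give the running time

$$(M^2R^2+J)^2\,(M+E)\,N^{o(1)}.\tag{1}$$

Our main result (Theorem 5.3) says that, under the Strong Exponential Time Hypothesis (SETH), bound (1) is optimal for exact algorithms on instances with $E\le M$. This holds simultaneously in all parameters and for every fixed rational discount factor in $(0,1)$. In particular, under SETH:

- The optimal exponent of $N$ is 9. For every fixed rational block norm it is 5, even without constraints on the hubs.
- The factors $R^4$ and $J^2$ cannot be improved by a power, even at the price of an arbitrary polynomial in $M$.

The proof makes each of the four hub coordinates act as a counter with about $MR$ positions. The allocation reads all four counters and evaluates a formula on them.

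Section 2 reviews related work. Section 3 defines the problem and derives (1). In Section 4 we construct the counters in an abstract setting, and in Section 5 we realize them in the plane and prove the lower bounds. Section 6 lists open questions.

## 2 Literature Review

The planar hub location problem goes back to O'Kelly [O'K86]. Without interaction between the hubs it becomes the 2-median problem, see [Dre84]. The allocation to fixed hubs is polynomially solvable for two hubs [SP97] and NP-hard for three [SP00]. To our knowledge, the algorithm of [MUH18] is the best exact method for block norms, and no superlinear lower bound was known. Conditional lower bounds for a constant number of facilities have been proved for center problems. Examples are a quadratic bound for discrete 2-center in $\mathbb R^{13}$ [CHY23], and quadratic bounds for Euclidean 2-center in $\mathbb R^3$ and 6-center in the plane [BBC+26].

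Moving the hubs turns the allocation into a parametric minimum cut problem. Such problems can have exponentially many optimal cuts [Car83], even with two monotone parameters [ALM22]. Counting gadgets in flow networks have been used to encode hard problems in [DS19]. These results do not give a tight exponent, and they allow capacities that the geometry of two hubs does not provide.

We use several known ideas. Quadratic Boolean functions whose products have nonpositive coefficients are cut functions [PR75]. Pairing each variable with a copy for its complement is the device behind roof duality [HHS84]. Unary encodings of integers in cut problems appear in [Ish03], and the simulation of circuits by flows with geometrically scaled capacities in [GSS82]. Splitting the variables of a formula into blocks follows [Wil05]. The new ingredients are a counter whose states all have the same cost, a way to run four counters with the few forces that are available, and their realization by demand points, norms and feasible regions.

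## 3 Problem Definitions and Upper Bound

### 3.1 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$, and $[\![\cdot]\!]\in\{0,1\}$ is the truth value of a statement. A *block norm* is a norm whose unit ball is a polygon. It is *rational* if the vertices of the polygon are.

SETH [IP01] asserts that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT with $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

We also use that a minimum $s$-$t$ cut in a network with $m$ arcs and integer capacities at most $U$ can be found deterministically in time $m^{1+o(1)}\log U$ ([BCK+23, Theorem 1.1], building on [CKL+22]).

### 3.2 Problem Definitions

Throughout, the discount factor $\alpha\in(0,1)$ is a fixed rational number.

**Definition 3.1**
Let demand points $a_1,\dots,a_M\in\mathbb R^2$, flows $v_{mm'}\ge0$, a block norm $\gamma$ and nonempty convex polyhedral regions $F_1,F_2$ be given. The *planar 2-hub location problem* asks for hubs $x_k\in F_k$ and an allocation $\sigma:[M]\to[2]$ minimizing

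$$\Phi=\sum_{m,m'}v_{mm'}\Big(\gamma(a_m-x_{\sigma(m)})+\alpha\,\gamma(x_{\sigma(m)}-x_{\sigma(m')})+\gamma(x_{\sigma(m')}-a_{m'})\Big).$$

An instance is *unconstrained* if $F_1=F_2=\mathbb R^2$.

This is problem (13) of [MUH18]. The input lists the demand points, the $E$ positive flows, the $R$ extreme points of the polar unit ball, and at most $J$ inequalities for each region. All numbers are integers of absolute value $N^{O(1)}$, where $N=M+E+R+J$. A fixed rational norm is scaled accordingly. An algorithm *solves* the problem if it computes the optimal value. The *traffic* of a demand point is the sum of its incoming and outgoing flows.

### 3.3 Enumerating the Finite Dominating Set

The following is the method of [MUH18, Theorems 5.1 and 5.2] with a slightly sharper count. We include the argument for completeness.

**Theorem 3.2**
The planar 2-hub location problem can be solved in time (1).

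*Proof.* Call a line *fundamental* if it is parallel to an extreme point of the unit ball. Subdivide $F_1\times F_2$ by the hyperplanes which state that a hub lies on a fundamental line through a demand point, or that both hubs lie on a common fundamental line. Call the equations of the second kind *linking*. For each allocation, $\Phi$ is nonnegative and affine on every cell, and no cell contains a line. So some optimal solution is a vertex of a cell, and it is determined by four independent equations.

For one hub, two independent non-linking equations determine a point of $F_k$ of one of three kinds: a crossing of two fundamental lines through demand points, a crossing of one such line with the boundary, or a vertex of $F_k$. There are $O(I)$ such points, where $I=M^2R^2+J$.

1. With no linking equation there are $O(I^2)$ pairs.
2. With one linking equation, one hub is among the $O(I)$ points. The other lies on one of $O(R)$ lines through it, and each of these offers $O(MR)$ crossings, at most two of them with the boundary. This gives $O(I\cdot MR^2)\subseteq O(I^2)$ pairs.
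3. With two linking equations the hubs coincide, and the count for $F_1\cap F_2$ gives $O(I)$ pairs.

After sorting, each pair is found and each distance is evaluated in polylogarithmic time by binary search. For a fixed pair, an optimal allocation is a minimum cut in a network with $O(M+E)$ arcs. After scaling, its capacities are integers of size $N^{O(1)}$. $\square$

## 4 Counting with Minimum Cuts

In this section we study a minimum cut problem with four continuous parameters. The definition records which dependence on the parameters can be produced in the plane.

Fix $d\in\{2,4\}$ and a positive integer $T$. Put

$$\Lambda=108T^2,\qquad \delta_i=\Lambda^{4-i},\qquad p(y)=\delta_1y_1-\delta_2y_2-\delta_3y_3+\delta_4y_4 .$$

Let $\mathcal K$ be the cone of linear forms on $\mathbb R^4$ generated by $p$, $-p$ and the four forms $(-1)^iy_i$. Let $A:\mathbb R\to\mathbb R$ be the piecewise linear function that interpolates $t^2$ at the integers. Note that $A(t)\ge\max\{t^2,|t|\}$, and that $A(t-P)=A(t)-2Pt+P^2$ for every integer $P$.

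**Definition 4.1**
A *cut program* is a function on $[0,T]^4\times\{0,1\}^V$ of the form

$$\Psi(y,z)=\sum_{i=1}^d\omega_iA(y_i)+\lambda(y)+\sum_{w\in V}z_w\big(b_w+f_w(y)\big)+\sum_{\{w,w'\}\in\mathcal P}\theta_{ww'}|z_w-z_{w'}|,$$

where $\omega_i>0$, $\theta_{ww'}>0$, $\lambda$ is affine, and each $f_w\in\mathcal K$ is given as a nonnegative combination of the generators. The program has *magnitude* $S$ if $T$, $|V|$, the absolute values of all coefficients and a common denominator of the coefficients are at most $S$.

Since $-zz'=\frac12(|z-z'|-z-z')$, products of two Boolean variables with nonpositive coefficients may also be used.

### 4.1 A Single Counter

Let $B\ge2$ and $\ell\ge1$ be integers with $(3B)^\ell\le T$, and put $\beta_j=(3B)^j$ for $0\le j<\ell$.

**Definition 4.2**
A *counter* consists of a variable $y\in[0,T]$ and Boolean variables $u_{js},\bar u_{js}$ for $0\le j<\ell$ and $s\in[B-1]$. It has two sets of digits and two values in $[0,T]$,

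$$\pi_j=\sum_su_{js},\qquad \pi'_j=\sum_s(1-\bar u_{js}),\qquad P=\sum_j\beta_j\pi_j,\qquad P'=\sum_j\beta_j\pi'_j .$$

It is *proper* if $u_{js}=1-\bar u_{js}=[\![s\le\pi_j]\!]$ for all $j,s$. Its *defect* $\Delta$ is $\min\{1,|y-P|\}$ if it is proper, and $1$ otherwise. Its *cost* is

$$\Gamma=A(y)-y(P+P')+\sum_{j\ne j'}\beta_j\beta_{j'}\pi_j\pi'_{j'}+\frac12\sum_j\beta_j^2\sum_s(2s-1)(u_{js}+1-\bar u_{js}).$$

Every product of two Boolean variables in $\Gamma$ has a negative coefficient. Moreover,

$$|y-P|\le T\Delta,\qquad |P-P'|\le T\Delta.\tag{2}$$

**Example 4.3**
For $\ell=1$ and $B=2$ we have $\Gamma=A(y)-(y-\frac12)(u+1-\bar u)$. The two proper states cost $A(y)$ and $A(y-1)$. The two improper states cost at least $\frac12$.

**Lemma 4.4**
We have $\Gamma\ge\Delta/18$, and $\Gamma=0$ if $\Delta=0$.

*Proof.* The sum $\sum_s(2s-1)u_{js}$ equals $\pi_j^2$ if the ones come first in the sequence $(u_{js})_s$. Otherwise it is at least $\pi_j^2+2$. The same holds for $(1-\bar u_{js})_s$ and $\pi'_j$. Hence

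$$\Gamma=\big(A(y)-y^2\big)+(y-P)(y-P')+\frac12\sum_j\beta_j^2(\pi_j-\pi'_j)^2+\chi,$$

where $\chi=0$ if the ones come first in all these sequences, and $\chi\ge1$ otherwise.

*Case 1: $\pi=\pi'$.* Then $\Gamma=A(y-P)+\chi$, and $\chi=0$ exactly if the counter is proper. Both claims follow.

*Case 2: $\pi\ne\pi'$.* Let $j$ be the largest index with $e:=|\pi_j-\pi'_j|\ge1$. Then

$$|P-P'|\le\beta_je+\frac{B-1}{3B-1}\beta_j\le\frac43\beta_je .$$

Since $(y-P)(y-P')\ge-(P-P')^2/4$, we get $\Gamma\ge(\frac12-\frac49)\beta_j^2e^2\ge\frac1{18}$. $\square$

Thus a counter has $B^\ell$ states of cost zero but only $O(\ell B)$ Boolean variables.

### 4.2 Combining the Counters

A single counter is not a cut program, because it needs both $y$ and $-y$ as coefficients of Boolean variables. We now remove this obstacle and let the counters solve the following search problem.

**Definition 4.5**
A *digit string* is an array $\pi=(\pi_{ij})$ with $i\in[d]$, $0\le j<\ell$ and $\pi_{ij}\in\{0,\dots,B-1\}$. A *digit problem* consists of:

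- a set $\mathcal C$ of tests $g_c(\pi)=[\![t_c(\pi)\ge s_c]\!]$, where $t_c(\pi)=\sum_{i,j}t_{cij}(\pi_{ij})$ is given by tables of nonnegative integers, $t_c\le U$ and $s_c\in[U]$;
- a quadratic polynomial $\Theta(g,r)$ with integer coefficients in Boolean variables $(g_c)_{c\in\mathcal C}$ and $r$, in which all products have nonpositive coefficients.

It is *solvable* if $\Theta(g(\pi),r)<0$ for some $\pi$ and $r$. By $|\Theta|$ we denote the number of variables and terms of $\Theta$.

**Theorem 4.6**
For every digit problem and every $T\ge(3B)^\ell$ there is a cut program $\Psi$ with the following properties.

1. If the problem is not solvable, then $\Psi\ge0$ everywhere.
2. If it is solvable, there are $y_1,\dots,y_d$ and $z$ such that $\Psi(y,z)\le-1$ for all values of the remaining coordinates of $y$.
3. $|V|=O(\ell B+U|\mathcal C|+|\Theta|)$ and $|\mathcal P|=O(\ell^2B^2+\ell BU|\mathcal C|+|\Theta|)$.

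The magnitude is polynomial in $T$, $U$, $|\mathcal C|$, $|\Theta|$ and the largest absolute coefficient of $\Theta$. The construction takes $O\big((|\mathcal C|+1)\ell B(\ell B+U)+|\Theta|\big)$ arithmetic operations.

*Proof.* We build $d+1$ layers and give earlier layers larger weights.

*Step 1: The counters.* For $i\in[d]$ take a counter with continuous variable $y_i$, and attach the index $i$ to all its quantities. Let $p_i$ be the coefficient of $y_i$ in $p$, and put

$$h_i(y)=(-1)^i\big(y_i-p(y)/p_i\big)=\sum_{i'\in[4]\setminus\{i\}}\pm\Lambda^{i-i'}y_{i'} .$$

The form $h_i-(-1)^iy_i$ is a multiple of $p$, and $h_i+(-1)^iy_i$ arises from it by adding $2(-1)^iy_i$. So both $h_i+y_i$ and $h_i-y_i$ lie in $\mathcal K$. With the same signs as in $h_i$, define $\hat h_i=\sum_{i'<i}\pm\Lambda^{i-i'}P_{i'}$ and

$$\Psi_i=\Gamma_i+(h_i(y)-\hat h_i)(P_i-P'_i).$$

We have $P_i-P'_i=\sum_{j,s}\beta_j(u_{ijs}+\bar u_{ijs}-1)$. Hence the linear forms in $y$ that multiply $u_{ijs}$ and $\bar u_{ijs}$ in $\Psi_i$ are $\beta_j(h_i-y_i)$ and $\beta_j(h_i+y_i)$. Both belong to $\mathcal K$.

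By (2), $|h_i-\hat h_i|\le3T/\Lambda+\Lambda^3T\sum_{i'<i}\Delta_{i'}$. Using (2) again, together with Lemma 4.4 and $3T^2/\Lambda=1/36$, we obtain

$$\Psi_i\ge\frac{\Delta_i}{36}-\Lambda^3T^2\sum_{i'<i}\Delta_{i'}.\tag{3}$$

If $\Delta_i=0$, then $\Psi_i=0$, whatever the other variables are.

*Step 2: The tests.* The affine function

$$\hat t_c=\sum_{i,j}\Big(t_{cij}(0)+\sum_s\big(t_{cij}(s)-t_{cij}(s-1)\big)u_{ijs}\Big)$$

equals $t_c(\pi)$ if all counters are proper. Introduce Boolean variables $g_{cs}$ for $c\in\mathcal C$ and $s\in[U]$, and let

$$\Psi_{d+1}=\sum_{c\in\mathcal C}\Big(\hat t_c^{\,2}+\sum_{s=1}^U(2s-1-2\hat t_c)\,g_{cs}\Big).$$

Put $\Delta_{d+1}=0$ if $g_{cs}=[\![s\le t_c(\pi)]\!]$ for all $c,s$, and $\Delta_{d+1}=1$ otherwise. For an integer $t\in[0,U]$, the number $2s-1-2t$ is odd, it is negative exactly for $s\le t$, and these negative values sum to $-t^2$. So if all counters are proper, then $\Psi_{d+1}\ge\Delta_{d+1}$, and $\Psi_{d+1}=0$ if $\Delta_{d+1}=0$.

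*Step 3: The signs of the products.* Expand each $\Psi_i$, $i\in[d+1]$, using $u^2=u$. Every product of two Boolean variables with a positive coefficient contains a factor $u$ from a counter $i'<i$. Replace one such factor by $1-\bar u$, and call the result $\tilde\Psi_i$. Now all products have nonpositive coefficients, and $\tilde\Psi_i=\Psi_i$ whenever the counters $i'<i$ are proper.

Choose a polynomially bounded integer $K\ge\Lambda^3T^2$ such that $K-1$ bounds the absolute values of $\Theta$ and of all $\tilde\Psi_i$ on the whole domain. Then

$$\tilde\Psi_i\ge\frac{\Delta_i}{36}-K\sum_{i'<i}\Delta_{i'}\qquad\text{for all }i\in[d+1].\tag{4}$$

Indeed, if an earlier counter is improper, the right-hand side is at most $1-K$. Otherwise (4) follows from (3) or from Step 2.

*Step 4: The weights.* Let $\omega_i=(108K)^{d+2-i}$ and

$$\Psi=\sum_{i=1}^{d+1}\omega_i\tilde\Psi_i+\Theta\big((g_{cs_c})_{c\in\mathcal C},r\big).$$

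By Steps 1 and 3 this is a cut program, and the bounds on its size follow by counting terms. Since $K\sum_{i'>i}\omega_{i'}\le\omega_i/54$, inequality (4) gives

$$\sum_i\omega_i\tilde\Psi_i\ge\sum_i\frac{\omega_i}{108}\Delta_i\ge K\sum_i\Delta_i .$$

If some $\Delta_i$ equals 1, it follows that $\Psi\ge0$. Otherwise all counters are proper and all tests are evaluated correctly, so $\Psi\ge\Theta(g(\pi),r)$. This proves the first property.

For the second, take $\pi$ and $r$ with $\Theta(g(\pi),r)\le-1$. Encode $\pi$ by proper counters, put $y_i=P_i$ for $i\in[d]$, and set the $g_{cs}$ correctly. Then all $\tilde\Psi_i$ vanish. $\square$

## 5 Application to Planar Hub Location

We now turn cut programs into 2-hub instances. The hubs will move in two small boxes at a large distance from each other, and almost all demand points will be nearly equidistant from the two boxes.

### 5.1 Suitable Norms

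Let $W$ and $D$ be positive integers, let $Z\subseteq\{0,\dots,7W\}$ contain $0$, and put $\varphi(t)=\sum_{\zeta\in Z}(t-\zeta)^+$. We need a block norm with the following properties, for some $\kappa_1,\kappa_2\in(0,2]$.

**(N1)** For $s,t\ge0$ we have $\gamma(s,t)=s+t$. For all $s,t$ we have
$$\gamma(s,t)\ge s+t+\max\{\kappa_1(-s)^+,\ \kappa_2(-t)^+\}.$$

**(N2)** For $|s|,|t|\le9W$ we have, up to errors $O(W^2/D)$,
$$\gamma(s,D+t)=D+s+t+\kappa_1\varphi(-s),\qquad \gamma(D+s,t)=D+s+t+\kappa_2\varphi(-t).$$

**Lemma 5.1**
Let $D/W$ be sufficiently large.

(a) If $Z=\{0\}$, every fixed rational block norm satisfies (N1) and (N2) after a rational linear change of coordinates, with constants $\kappa_1,\kappa_2$.

(b) For every $Z$ there is a block norm with $4|Z|$ extreme points that satisfies (N1) and (N2) with $\kappa_1=\kappa_2\ge1/|Z|$.

*Proof.* (a) Map two adjacent extreme points to $(1,0)$ and $(0,1)$. The edge between them corresponds to the linear function $s+t$. The two neighboring edges correspond to functions $s+t-\kappa_1s$ and $s+t-\kappa_2t$ with $\kappa_1,\kappa_2\in(0,2]$. All three functions are lower bounds for $\gamma$, and $\gamma$ equals their maximum on a cone whose interior contains $(1,0)$ and $(0,1)$. This gives (N1), and (N2) without error.

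(b) Put $\kappa=2/\sum_{\zeta\in Z}(1+\zeta/D)$, so that $1/|Z|\le\kappa\le2/|Z|$. Define

$$\begin{aligned}\gamma(s,t)&=\frac\kappa2\sum_{\zeta\in Z}\big(|s+\zeta t/D|+|t+\zeta s/D|\big)\\&=s+t+\kappa\sum_{\zeta\in Z}\big((-s-\zeta t/D)^++(-t-\zeta s/D)^+\big).\end{aligned}$$

The first expression is a norm that bends along $2|Z|$ distinct lines. The second shows (N1), because $0\in Z$. At the point $(s,D+t)$, the first summand for $\zeta$ is $(-s-\zeta)^++O(W^2/D)$ and the second vanishes. Together with the symmetric statement this gives (N2). $\square$

### 5.2 Realizing a Cut Program

**Theorem 5.2**
Given a cut program $\Psi$ of magnitude $S$, one can construct a 2-hub instance with integer data of size $S^{O(1)}$ and a number $\Phi^*$ such that:

- if $\Psi\ge0$ everywhere, the optimal value is larger than $\Phi^*$;
- if $\Psi$ has property 2 of Theorem 4.6, that is, $\Psi\le-1$ for some $y_1,\dots,y_d,z$ and all remaining coordinates, the optimal value is smaller than $\Phi^*$.

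The demand points are distinct, all $v_{mm}$ are zero, and $E=O(M+|\mathcal P|)$. Furthermore:

(a) If $d=4$ and $T=M_0R_0$ with positive integers $M_0,R_0$, the instance is unconstrained, $M=O(|V|+M_0)$ and $R=O(R_0)$. If $R_0=1$, any fixed rational block norm can be used.

(b) If $d=2$, any fixed rational block norm can be used, $M=O(|V|)$ and $J=T+2$.

The construction takes time $(|V|+|\mathcal P|+T)(\log S)^{O(1)}$.

*Proof.* We write $poly$ for quantities bounded by $S^{O(1)}$ independently of two integers $D$ and $H$. First $D$ and then $H$ will be chosen as sufficiently large polynomials in $S$.

*Step 1: Norm and boxes.* Let $W=\delta_1T$, and put $R_0=1$ in case (b). If $R_0=1$, let $\zeta_1=\dots=\zeta_4=0$ and use Lemma 5.1(a). Otherwise let $\zeta_i=2(i-1)W$ and use Lemma 5.1(b). In both cases the set $Z$ is

$$Z=\{\zeta_i+\delta_ir\mid i\in[4],\ 0\le r<R_0\}.$$

Put $\kappa_3=\kappa_2$ and $\kappa_4=\kappa_1$. For $y\in[0,T]^4$ write $\eta_i=\delta_iy_i\in[0,W]$ and

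$$x_1(y)=(D-\eta_1,\ \eta_3),\qquad x_2(y)=(\eta_4,\ D-\eta_2).$$

The point $x_k(y)$ ranges over a box $Q_k$. Let $q_k=\eta_k-\eta_{k+2}$, so that $p=q_1-q_2$. The distance between any point of $Q_1$ and any point of $Q_2$ differs by at most $4W$ from $L:=\gamma(D,-D)$. By (N1), $\kappa_2D\le L\le2D$.

In case (b), the feasible regions are

$$F_k=\{x_k(y)\in Q_k\mid y_{k+2}\ge A(y_k)/T\}.$$

These are convex polygons with $T+2$ edges. Let $\Psi^*$ arise from $\Psi$ by replacing $\omega_kA(y_k)$ with the linear term $\omega_kTy_{k+2}$ for $k=1,2$. On feasible points $\Psi^*\ge\Psi$, with equality if $y_{k+2}=A(y_k)/T$ for both $k$. In case (a) let $\Psi^*=\Psi$. In both cases, the two alternatives of the theorem imply $\min\Psi^*\ge0$ and $\min\Psi^*\le-1$, respectively.

*Step 2: Sites.* We use the following sites, where $0\le t\le8W$. The table gives their distances to the hubs, minus $D$. The equalities follow from (N2) and hold up to $O(W^2/D)$. The two inequalities follow from (N1).

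| site | to $x_1(y)$ | to $x_2(y)$ |
|---|---|---|
| $o=(0,0)$ | $-q_1$ | $-q_2$ |
| $o'=(D,D)$ | $q_1$ | $q_2$ |
| $a^1(t)=(D-t,D)$ | $q_1-t+\kappa_1\varphi(t-\eta_1)$ | $q_2-t$ |
| $a^2(t)=(D,D-t)$ | $q_1-t$ | $q_2-t+\kappa_2\varphi(t-\eta_2)$ |
| $a^3(t)=(0,t)$ | $-q_1-t+\kappa_3\varphi(t-\eta_3)$ | $-q_2-t$ |
| $a^4(t)=(t,0)$ | $-q_1-t$ | $-q_2-t+\kappa_4\varphi(t-\eta_4)$ |
| $\bar a^1=(2D,-8W)$ | $q_1-8W+\kappa_3\varphi(8W+\eta_3)$ | $\ge-9W$ |
| $\bar a^2=(-8W,2D)$ | $\ge-9W$ | $q_2-8W+\kappa_4\varphi(8W+\eta_4)$ |

Since $\max Z\le7W$, we have

$$\varphi(8W\pm\eta_i)=\varphi(8W)\pm|Z|\eta_i.\tag{5}$$

For now, several demand points may occupy the same site.

*Step 3: Groups and links.* We create a group $\mathcal G_w$ of demand points for every $w\in V$, and two *anchor groups* $\mathcal G^1,\mathcal G^2$. Each group has two *base points*, at $o$ and $o'$, joined by a unit flow.

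The group $\mathcal G^k$ also contains the lower left corner $e_k^-$ and the upper right corner $e_k^+$ of $Q_k$. They are joined to each other by the *heavy* flow $H$, and to the two base points by one unit flow each, $e_k^-$ to $o$ and $e_k^+$ to $o'$. By (N1), the distances from any $x\in Q_k$ to the two corners sum to the constant $l_k:=\gamma(e_k^+-e_k^-)\le2W$.

Call a feasible solution *intact* if $x_k\in Q_k$ and $\mathcal G^k$ is allocated to hub $k$ for $k=1,2$, and if no group is split. Intact solutions correspond to pairs $(y,z)$, where $z_w=1$ means that $\mathcal G_w$ is allocated to hub 1. On intact solutions, the flows introduced so far have constant cost, up to the errors in the table.

A *link* is a new point of a group, joined by a flow to one of its base points. If the group is allocated to hub $k$, the cost per unit of flow is a constant independent of $k$, plus the following term.

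- **(L1)** A point at $o$ joined to $o$ gives $-2q_k$. A point at $o'$ joined to $o'$ gives $2q_k$.
- **(L2)** A point at $a^i(t)$, joined to $o$ for $i\le2$ and to $o'$ for $i\ge3$, gives $\kappa_i\varphi(t-\eta_i)$ if $i\equiv k \pmod 2$, and $0$ otherwise.
- **(L3)** A point at $\bar a^k$ joined to $o$, used only in $\mathcal G^k$, gives $\kappa_{k+2}|Z|\eta_{k+2}$.

We use the links in three ways.

First, in $\mathcal G_w$ a link (L1) costs $\pm2(q_2+z_wp)$. By (5), a link (L2) with $t=8W$ costs $z_w(-1)^i\kappa_i|Z|\eta_i$, up to a term affine in $y$ and a constant multiple of $z_w$. So at most five links produce $z_wf_w(y)$, up to terms of these two kinds.

Second, in case (a) we produce the terms $\omega_iA(y_i)$. For each $i\in[4]$, add to the anchor group $\mathcal G^k$ with $k\equiv i\pmod 2$ the $M_0$ links (L2) with $t_m=\zeta_i+\delta_iR_0m$, $m\in[M_0]$. Each has flow $2\omega_i/(\kappa_i\delta_i)$. The element $\zeta_i+\delta_ir$ of $Z$ contributes $\delta_i(R_0m-r-y_i)^+$ to $\varphi(t_m-\eta_i)$, and $R_0m-r$ runs through $[T]$ exactly once. For every other element $\zeta\in Z$, the expression $t_m-\eta_i-\zeta$ does not change sign on $0\le y_i\le T$, because the offsets $\zeta_{i'}$ are then at least $2W$ apart. Up to an affine function, the total cost is therefore

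$$2\omega_i\sum_{r=1}^T(r-y_i)^+ .$$

On $[0,T]$ this differs from $\omega_iA(y_i)$ by an affine function, since both have slope jumps $2\omega_i$ at the integers and no others.

Third, in $\mathcal G^k$ the links (L1) give $\pm q_k$, the link (L3) gives $\eta_{k+2}$, and a link (L2) with $t=8W$ gives $-\eta_{k+2}$. These generate all linear forms in $y_k$ and $y_{k+2}$. With at most four further links we make the linear part of the total cost equal to that of $\Psi^*$.

The factors $\kappa_i$ cancel from all required coefficients, and $1/poly\le\kappa_i\le2$. Hence all link flows lie between $1/poly$ and $poly$. We call the link flows and the unit flows *ordinary*.

*Step 4: Weak flows.* For $\{w,w'\}\in\mathcal P$, join the base points at $o$ of $\mathcal G_w$ and $\mathcal G_{w'}$ by the *weak* flow $\theta_{ww'}/(\alpha L)$. On intact solutions it costs

$$\text{const}+\theta_{ww'}|z_w-z_{w'}|+O(poly/D).$$

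In the same way, a weak flow from $\mathcal G_w$ to $\mathcal G^2$ or $\mathcal G^1$ adds a positive or negative multiple of $z_w$. We use one such flow to correct the coefficient of $z_w$ to $b_w$. Altogether, for an explicit constant $\Phi_0$ and sufficiently large $D$,

$$|\Phi-\Phi_0-\Psi^*(y,z)|\le\tfrac18\qquad\text{on all intact solutions}.\tag{6}$$

*Step 5: Optimal solutions are intact, up to renaming the hubs.* Let $G$ be the total traffic of all points other than the four corners. By the table, any intact solution costs at most

$$H(l_1+l_2)+GD+poly.\tag{7}$$

For large $H$ this is at most $H(4W+1)$. So in an optimal solution every corner is within distance $4W+1$ of its hub. Corners of different boxes are at distance at least $L-4W>2(4W+1)$, and thus use different hubs. Hence the corners of $Q_k$ both use hub $k$. In case (a) this may require renaming the hubs. In case (b) it holds because $F_k\subseteq Q_k$.

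In case (a), suppose that $x_k$ has $\ell_\infty$-distance $\epsilon>0$ from $Q_k$. By (N1), the heavy flow of $\mathcal G^k$ costs at least $H(l_k+\epsilon\min\{\kappa_1,\kappa_2\})$. Projecting $x_k$ onto $Q_k$ reduces this to $Hl_k$ and raises the other costs by at most $poly\cdot\epsilon$. For large $H$ this is an improvement, so $x_k\in Q_k$.

Now every point other than the corners is at distance at least $D-poly$ from both hubs. If an ordinary flow joined points allocated to different hubs, the solution would cost at least

$$H(l_1+l_2)+GD-poly+\alpha(L-4W)/poly .$$

For large $D$ this exceeds (7). Every group is connected by ordinary flows, so the solution is intact.

*Step 6: Distinct points and integer data.* Shift the $m$-th demand point by $(m\epsilon_0,0)$, where $1/\epsilon_0$ is an integer of size $S^{O(1)}$. If it is large enough, the points become distinct and the cost of every solution changes by at most $\frac18$. By (6) and Step 5, the threshold $\Phi^*=\Phi_0-\frac12$ separates the two alternatives.

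Only a constant number of different denominators has been introduced, each of size $S^{O(1)}$. So we can undo the change of coordinates of Lemma 5.1(a) and scale coordinates, flows, the norm and $\Phi^*$ so that the data are integers of size $S^{O(1)}$. The bounds on the size and on the construction time follow from Steps 1, 3 and 4. $\square$

### 5.3 The Lower Bounds

If $E\le M\le n^\mu$, $R=O(n^\rho)$ and $J=O(n^\iota)$, then Theorem 3.2 gives the running time $n^{\tau+o(1)}$ with

$$\tau=\max\{4\mu+4\rho,\ 2\iota\}+\mu .$$

**Theorem 5.3**
Assume SETH. Fix rational numbers $\alpha\in(0,1)$, $\mu>0$ and $\rho,\iota\ge0$. Then there is no $\varepsilon>0$ such that the planar 2-hub instances with

$$E\le M\le n^\mu,\qquad R=O(n^\rho),\qquad J=O(n^\iota)$$

and polynomially bounded integer data can be solved in time $O(n^{\tau-\varepsilon})$.

If $4\mu+4\rho\ge2\iota$, this holds even for unconstrained instances. If $\rho=0$ or $4\mu+4\rho<2\iota$, it holds for every fixed rational block norm.

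*Proof.* Let $d=4$ if $4\mu+4\rho\ge2\iota$, and $d=2$ otherwise. Consider a $q$-CNF formula with $\nu$ variables and $\nu^{O(1)}$ clauses. Split the variables into a block $0$ of size $\lceil\mu\nu/\tau\rceil$ and $d$ further blocks of size at most

$$b=\Big\lceil\frac{(\tau-\mu)\nu}{d\tau}\Big\rceil .$$

Put $\ell=\lceil\sqrt b\rceil$ and $B=2^\ell$. Split each of the $d$ blocks into $\ell$ parts with at most $\ell$ variables. A digit string then encodes an assignment of all variables outside block $0$, one digit per part.

For a clause $c$, let $t_c(\pi)$ be the number of its literals outside block $0$ that are true, and let $s_c=1$. For each assignment $e$ of block $0$, let $\mathcal C_e$ be the set of clauses that $e$ does not satisfy. Introduce a Boolean variable $r_e$, and put

$$\Theta(g,r)=\sum_er_e\Big(-1+\sum_{c\in\mathcal C_e}(1-g_c)\Big).$$

The bracket is $-1$ if $e$ and $\pi$ together satisfy the formula, and it is nonnegative otherwise. So the digit problem is solvable exactly if the formula is satisfiable.

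We have $U=O(\nu)$, $\ell B=2^{o(\nu)}$ and $(3B)^\ell=2^{b+o(\nu)}$. Thus the cut program of Theorem 4.6 has $|V|+|\mathcal P|\le2^{\mu\nu/\tau+o(\nu)}$. We choose $T$ as follows.

*Case 1: $d=4$.* Here $b=(\mu+\rho)\nu/\tau+O(1)$. Take $R_0=2^{\lfloor\rho\nu/\tau\rfloor}$, $M_0=\lceil(3B)^\ell/R_0\rceil=2^{\mu\nu/\tau+o(\nu)}$ and $T=M_0R_0$, and apply Theorem 5.2(a).

*Case 2: $d=2$.* Here $b=\iota\nu/\tau+O(1)$. Take $T=(3B)^\ell$ and apply Theorem 5.2(b).

If necessary, add demand points without traffic to get $E\le M$. In both cases the instance satisfies the stated bounds for some $n=2^{\nu/\tau+o(\nu)}$. Its data have size $2^{O(\nu)}=N^{O(1)}$, with exponents independent of $q$. Since $\mu\le\tau/5$ and $T\le2^{\nu/2+o(\nu)}$, it is built in time $2^{\nu/2+o(\nu)}$.

An algorithm with running time $O(n^{\tau-\varepsilon})$ would therefore decide $q$-SAT, for every $q$, in time

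$$2^{\max\{1/2,\ 1-\varepsilon/\tau\}\nu+o(\nu)}.$$

This contradicts SETH. $\square$

**Corollary 5.4**
Assume SETH, and let $\varepsilon>0$. For polynomially bounded integer data, the planar 2-hub location problem

1. can be solved in time $N^{9+o(1)}$, but not in time $O(N^{9-\varepsilon})$;
2. can be solved in time $N^{5+o(1)}$, but not in time $O(N^{5-\varepsilon})$, for every fixed rational block norm;
3. cannot be solved in time $M^{O(1)}R^{4-\varepsilon}$;
4. cannot be solved in time $M^{O(1)}J^{2-\varepsilon}$, for any fixed rational block norm.

The first three lower bounds hold for unconstrained instances.

*Proof.* The upper bounds are Theorem 3.2. For the lower bounds, apply Theorem 5.3 with $(\mu,\rho,\iota)$ equal to $(1,1,0)$, $(1,0,0)$, $(\mu,1,0)$ and $(\mu,0,1)$. In the last two cases, choose $\mu$ so small that the factor $M^{O(1)}$ is $O(n^{\varepsilon/2})$ and $\mu<1/2$. $\square$

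**Remark 5.5**
Theorem 5.3 also limits any pruning of the FDS, including pruning that looks at the flows. Under SETH, no algorithm can list, for all instances in the theorem and in time $O(n^{\tau-\varepsilon})$, a set of $O(n^{\tau-\mu-\varepsilon})$ hub pairs with $O(\log n)$-bit coordinates that contains an optimal pair. One minimum cut per pair would then solve the problem too fast.

For a fixed norm and $E=\Theta(M^2)$, bound (1) is $M^{6+o(1)}$ on unconstrained instances. The next result concerns this case.

**Theorem 5.6**
Fix a rational $\alpha\in(0,1)$ and a rational block norm. Deciding whether a graph with $n$ vertices contains a 6-clique reduces in time $n^3(\log n)^{O(1)}$ to one unconstrained 2-hub instance with $M=O(n)$ and polynomially bounded integer data.

*Proof.* Take $d=4$, $\ell=1$, $B=n$ and $T=3n$, so that a digit string is a sequence $\pi_1,\dots,\pi_4$ of vertices. No vertex is adjacent to itself. For each vertex $w$ use the two tests

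$$\begin{aligned}g_w&=[\![\,|\{i:\pi_i\text{ adjacent to }w\}|\ge4\,]\!],\\ g'_w&=[\![\,|\{i:\pi_i\text{ not adjacent to }w\}|+4\,|\{i:\pi_i=w\}|\ge6\,]\!].\end{aligned}$$

All $g'_w$ vanish exactly if the $\pi_i$ form a 4-clique, and $g_w=1$ exactly if $w$ is a common neighbor of the $\pi_i$. Hence

$$\Theta=n^2\sum_wg'_w-\sum_{\{w,w'\}\text{ edge}}g_wg_{w'}$$

takes a negative value exactly if the graph has a 6-clique. Theorem 4.6 with $U=20$ gives a cut program with $|V|=O(n)$. Now apply Theorem 5.2(a) with $R_0=1$. $\square$

Thus a running time $O(M^{6-\varepsilon})$ with $0<\varepsilon<3$ would detect 6-cliques in time $O(n^{6-\varepsilon})$. This is possible with fast matrix multiplication [NP85], but it is conjectured to be impossible for combinatorial algorithms [ABV18].

## 6 Conclusion and Future Research

We have shown that, under SETH, enumerating the finite dominating set of [MUH18] and computing one minimum cut per hub pair is optimal up to subpolynomial factors for the planar 2-hub problem with sparse flows. This holds for every fixed rational discount factor in $(0,1)$ and every polynomial relation between the numbers of demand points, extreme points of the norm and edges of the feasible regions.

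Some questions remain. For a fixed norm and dense flows on unconstrained instances, SETH excludes exponents of $M$ below 5, while the upper bound is 6. Theorem 5.6 does not exclude an improvement by algebraic methods. Our instances use coordinates and flows of large polynomial size, so the case of unit flows is open. Finally, the lower bounds concern exact solutions, and they do not determine the best running time of approximation schemes.

## References

[ABV18] A. Abboud, A. Backurs, and V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. *SIAM Journal on Computing*, 47(6), 2018.

[ALM22] M. Allman, V. Lo, and S. T. McCormick. Complexity of source-sink monotone 2-parameter min cut. *Operations Research Letters*, 50(1), 2022.

[BBC+26] L. Blank, K. Bringmann, P. Chalermsook, Karthik C. S., B. Kolbe, H. Le, and G. van Wordragen. Fine-grained complexity of continuous Euclidean k-center. arXiv:2603.28265, 2026.

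[BCK+23] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. arXiv:2309.16629, 2023.

[Car83] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26, 1983.

[CHY23] T. M. Chan, Q. He, and Y. Yu. On the fine-grained complexity of small-size geometric set cover and discrete k-center for small k. arXiv:2305.01892, 2023.

[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of FOCS*, 2022.

[Dre84] Z. Drezner. The planar two-center and two-median problems. *Transportation Science*, 18(4), 1984.

[DS19] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1), 2019.

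[GSS82] L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21, 1982.

[HHS84] P. L. Hammer, P. Hansen, and B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Mathematical Programming*, 28, 1984.

[IP01] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

[Ish03] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10), 2003.

[MUH18] A. Maier, T. Ullmert, and H. W. Hamacher. Multifacility location problems with tree structure and finite dominating sets. Preprint, University of Kaiserslautern, 2018.

[NP85] J. Nešetřil and S. Poljak. On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae*, 26(2), 1985.

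[O'K86] M. E. O'Kelly. The location of interacting hub facilities. *Transportation Science*, 20(2), 1986.

[PR75] J.-C. Picard and H. D. Ratliff. Minimum cuts and related problems. *Networks*, 5(4), 1975.

[SP97] J. Sohn and S. Park. A linear program for the two-hub location problem. *European Journal of Operational Research*, 100(3), 1997.

[SP00] J. Sohn and S. Park. The single allocation problem in the interacting three-hub network. *Networks*, 35(1), 2000.

[Wil05] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2–3), 2005.
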